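\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\p}{\underline{p}}
\newcommand{\q}{\underline{q}}
\newcommand{\Q}{\underline{Q}}
\numberwithin{equation}{section}

\begin{document}

\title{A Zipf law for the optimal attempt probabilities of a large Aloha network with identical users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a buffered single packet Aloha network of $M$ identical users with fixed total arrival rate $\lambda<1/e$. Arrivals are independent over users and time slots. They may be Bernoulli or Poisson, or come in batches with a limiting law and a bounded fourth moment. As $M\to\infty$, we find all limiting profiles of attempt probabilities that make the network positive recurrent, and the least mean queue length that they allow. The optimal profile is unique and is not symmetric: for $k$ proportional to $M$, the $k$th largest attempt probability is asymptotic to $\max(1/k,G/M)$, where $G>1$ solves $Ge^{-G}=\lambda$. If we then let $\lambda\uparrow1/e$, the optimal mean queue length is of order $\log\frac{1}{1-e\lambda}$, against $(1-e\lambda)^{-1/2}$ for the best common attempt probability.

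\vspace{0.1in}\noindent\textbf{Key words:} Multiuser Aloha, positive recurrence, queue length, symmetry breaking, Zipf law.

\vspace{0.1in}\noindent\textbf{AMS Subject Classification:} Primary: 60J10, 60K25; Secondary: 60K35, 90B18.
\end{abstract}

\section{Introduction}\label{intro}

Suppose that $M$ users share a collision channel. User $i$ receives packets at rate $\lambda_i$ and, when its queue is nonempty, transmits with a fixed probability $p_i$. If all queues are nonempty, it succeeds with probability
\[
v_i=p_i\prod_{j\ne i}(1-p_j).
\]
Ganesan~\cite{gan} shows that the queues are positive recurrent if $\sum_i\lambda_i/v_i<1$ and, under a fourth moment condition, transient if $\lambda_i>v_i$ for every $i$. He uses this to bound the recurrence region, which consists of the rates for which \emph{some} vector $\p=(p_1,\ldots,p_M)$ gives positive recurrence.

We fix a point of this region with equal rates and ask \emph{which} vectors $\p$ give positive recurrence, and which of them keeps the queues shortest. In particular, should identical users be given identical attempt probabilities? For large $M$ the answer is no. Moreover, the best vectors lie far from the first condition of~\cite{gan}: they satisfy the transience inequality $\lambda_i>v_i$ for all but a vanishing fraction of the users.

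Earlier work has mostly concerned stability for a given $\p$. The condition that $\lambda_i<v_i$ for all $i$ is sufficient, and is sharp for equal rates and equal probabilities~\cite{tm}. The set of $\p$ satisfying it is studied in~\cite{xww}. Finer conditions, obtained by treating some queues as always nonempty, appear in~\cite{re,szpan,luo,km}. Bordenave, McDonald and Prouti\`ere~\cite{bmp} relate recurrence for large $M$ to global stability of a mean field limit. Their main theorem is stated for finitely many classes of users and $\sum_ip_i\le1$, and they discuss how to relax the latter condition. Lee and Dai~\cite{ld} use a decoupling approximation to find the stable range of a common retransmission probability in a related model, and their range ends at the value $G/M$ that appears below. The mean field picture behind our results comes from these papers and from the bistability of Aloha described in~\cite{ch}. To our knowledge, the optimization over all positive recurrent $\p$ has not been carried out before. It requires handling vectors with $\sum_ip_i\to\infty$.

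\subsection*{Channel Model}

We use the single packet model of~\cite{gan}. Let $A_i(n)$ be the number of packets reaching user $i$ in slot $n$, and let $W_i(n)\in\{0,1\}$ have mean $p_i\in(0,1)$. All these variables are independent. Write $Q_i(n)$ for the queue length and put $X_i(n)=\ind(Q_i(n)\ge1)$. Then
\begin{equation}\label{q_def}
\begin{split}
Q_i(n+1)&=Q_i(n)+A_i(n+1)-D_i(n+1),\\
D_i(n+1)&=X_i(n)W_i(n+1)\prod_{j\ne i}\bigl(1-X_j(n)W_j(n+1)\bigr).
\end{split}
\end{equation}

Fix $0<\lambda<1/e$. Every $A_i(n)$ is distributed as a nonnegative integer variable $A$, whose law depends on $M$. We assume throughout that
\begin{equation}\label{a_cond}
\E A=\frac{\lambda}{M},\qquad \Prob(A=1)>0,\qquad \sup_M M\,\E A^4<\infty,
\end{equation}
and that the limits
\begin{equation}\label{xi_def}
\xi_k=\lim_{M\to\infty}\frac{M}{\lambda}\Prob(A\ge k),\qquad k\ge1,
\end{equation}
exist. Since $M\Prob(A\ge k)=O(k^{-4})$ uniformly in $M$, we have $\sum_k\xi_k=1$ and $\kappa:=\sum_kk\xi_k<\infty$. For Bernoulli and Poisson arrivals, $\xi_1=\kappa=1$.

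The chain $\Q(n)=(Q_1(n),\ldots,Q_M(n))$ is irreducible and aperiodic. Let $\mathcal P_M$ be the set of $\p\in(0,1)^M$ for which it is positive recurrent. The \emph{profile} of $\p$ is the probability measure $\frac1M\sum_i\delta_{Mp_i}$.

Let $g<1<G$ be the two roots of $we^{-w}=\lambda$. Thus $g>\lambda$, and $w<\log(w/\lambda)$ exactly when $g<w<G$. Let $\mathcal M$ be the set of probability measures $\mu$ on $[g,\infty)$ such that
\begin{equation}\label{m_def}
\int\min(c,w)\,\mu(dc)\le\log\frac{w}{\lambda}\qquad\text{for all }w\ge G.
\end{equation}

\begin{Theorem}\label{thm1}
The profiles of any sequence $\p^{(M)}\in\mathcal P_M$, with $M\to\infty$, are tight, and all their weak limit points lie in $\mathcal M$. Conversely, every $\mu\in\mathcal M$ is the limit of the profiles of such a sequence.
\end{Theorem}

For $\p\in\mathcal P_M$ define, under the stationary law,
\[
L(\p)=\frac1M\sum_i\E Q_i,\qquad L_{\max}(\p)=\max_i\E Q_i,\qquad F_x(\p)=\frac1M\sum_i\Prob(Q_i\ge x).
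\]
By Little's law, the mean delay of a packet is $ML(\p)/\lambda$. For $0\le\rho\le1$, put $h_x(\rho)=1$ for integers $x\le0$ and
\begin{equation}\label{h_def}
h_x(\rho)=\rho\sum_{k\ge1}\xi_kh_{x-k}(\rho),\qquad x\ge1.
\end{equation}
This is the probability that a sum of $N$ independent variables of law $(\xi_k)$ is at least $x$, where $N$ is independent of them and $\Prob(N\ge j)=\rho^j$. For $x\ge1$, $h_x$ is a nonzero polynomial with nonnegative coefficients and no constant term, and
\begin{equation}\label{h_sum}
\sum_{x\ge1}h_x(\rho)=\frac{\kappa\rho}{1-\rho}.
\end{equation}
For Bernoulli and Poisson arrivals, $h_x(\rho)=\rho^x$.

Finally, let $\mu_*$ be the law of $\max(G,1/U)$ with $U$ uniform on $(0,1)$. It has an atom of mass $1-1/G$ at $G$ and density $c^{-2}$ on $(G,\infty)$. Put
\begin{equation}\label{beta_def}
\beta_*=\frac1g\log\frac{G}{G-g}-\frac{1-g}{G-g},\qquad \beta_0=\frac{g}{G-g}.
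\end{equation}

\begin{Theorem}\label{thm2}
Fix $0<\lambda<1/e$, assume~\eqref{a_cond} and~\eqref{xi_def}, and let $M\to\infty$.

\noindent(i) For every $x\ge1$,
\begin{equation}\label{opt}
\inf_{\mathcal P_M}L\to\kappa\beta_*,\qquad
\inf_{\mathcal P_M}F_x\to\int h_x(g/c)\,\mu_*(dc),\qquad
\inf_{\mathcal P_M}L_{\max}\to\kappa\beta_0.
\end{equation}
If $\eta=\eta_M$ tends to zero slowly enough, then the vectors
\begin{equation}\label{zipf}
p_k=\frac{\eta}{M}+(1-\eta)\min\left\{\frac{1}{\eta M},\ \max\left(\frac1k,\frac GM\right)\right\},\qquad 1\le k\le M,
\end{equation}
lie in $\mathcal P_M$ for large $M$ and attain all these limits simultaneously.

\noindent(ii) If $\p^{(M)}\in\mathcal P_M$ and $L(\p^{(M)})\to\kappa\beta_*$, then the profiles converge to $\mu_*$. That is, with the entries in decreasing order,
\begin{equation}\label{rank}
Mp^{(M)}_{\lceil uM\rceil}\to\max(G,1/u)\qquad\text{for all }0<u<1.
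\end{equation}

\noindent(iii) Restrict $\mathcal P_M$ either to vectors with equal entries, or to vectors with $\lambda/M<v_i$ for all $i$. In both cases $\inf L\to\kappa\beta_0$ and $\inf F_x\to h_x(g/G)$.
\end{Theorem}

So in the limit, \eqref{zipf} makes the queue of a randomly chosen user stochastically as small as possible. Also, no user has a larger limiting mean queue length than under the best common probability. The next result measures the gain.

\begin{Corollary}\label{cor1}
Under the assumptions of Theorem~\ref{thm2}, the following hold.

\noindent(i) We have $\beta_*<\beta_0$ for every $\lambda\in(0,1/e)$. As $\lambda\uparrow1/e$,
\[
\beta_*\sim\frac12\log\frac{1}{1-e\lambda},\qquad \beta_0\sim\frac{1}{\sqrt{8(1-e\lambda)}}.
\]

\noindent(ii) For Bernoulli or Poisson arrivals,
\[
\lim_{M\to\infty}\inf_{\mathcal P_M}F_x=\left(\frac gG\right)^x\left(1-\frac{x}{(x+1)G}\right).
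\]
As $\lambda\uparrow1/e$ this tends to $1/(x+1)$, while the corresponding value for a common probability tends to $1$.

\noindent(iii) Every sequence as in Theorem~\ref{thm2}(ii) has $\sum_ip_i\to\infty$ and $\sum_iv_i\to0$. It satisfies $\lambda/M>v_i$ for all but $o(M)$ users. For large $M$, it also fails the linear sufficient conditions of~\cite[Proposition~3.1]{km}.
\end{Corollary}

For example, $(\beta_0,\beta_*)$ is about $(0.38,0.26)$ at $\lambda=0.3$ and $(1.93,0.87)$ at $\lambda=0.36$. In all these statements $M$ tends to infinity first, and we give no rate of convergence.

Here is the heuristic reason for the Zipf law. If the channel is idle with probability $\lambda/w$, then a user with $Mp_i=c$ attempts at rate about $\min(c,w)/M$. The idle probability should therefore be $\exp(-\int\min(c,w)\,\mu(dc))$. Condition~\eqref{m_def} says that congestion at a level $w\ge G$ never produces still heavier congestion. A common probability meets this constraint at the single level $w=G$ and leaves room at all higher levels. The profile $\mu_*$ meets it at every level.

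The remaining sections are arranged as follows. Section~\ref{prelim} collects three estimates. Section~\ref{pf} proves Theorems~\ref{thm1} and~\ref{thm2}, through a lower bound and an upper bound on the queues. Section~\ref{pfcor} proves Corollary~\ref{cor1}.

\section{Preliminary estimates}\label{prelim}

Put $a_i=p_i/(1-p_i)$ and $b_i=-\log(1-p_i)$, so that $p_i\le b_i\le a_i$. We write $|\cdot|$ for the $\ell^1$ norm of a vector and $\|\cdot\|_4$ for the $L^4$ norm of a random variable. The positive constants $C$ and $\gamma$ may change from line to line. They never depend on $M$, on time or on the initial state.

\subsection*{Subnetworks}

Let $J\subseteq I\subseteq\{1,\ldots,M\}$. The \emph{$(I,J)$ network} is obtained from~\eqref{q_def} by deleting the users outside $I$ and setting $X_i(n)=1$ for all $n$ and all $i\in J$. Its state is $(Q_i)_{i\in I\setminus J}$. When $J$ is empty, we call it the \emph{subnetwork} $I$. Saturating users in this way is the device of~\cite{re,szpan,luo}. The conditional probability that the next slot is idle is
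\[
Z(n)=\prod_{i\in I}(1-p_i)^{X_i(n)}.
\]
At most one user succeeds in a slot and, given the past,
\begin{equation}\label{succ}
D_i(n+1)=1\quad\text{with probability }a_iZ(n)X_i(n).
\end{equation}

The update rule is monotone. With the same $A_i(n)$ and $W_i(n)$, shortening the initial queues or deleting users can only shorten the remaining queues at all later times. Indeed, a queue loses at most one packet per slot, and if it has equal length in the two systems, then a departure in the larger system is also a departure in the smaller one. Consequently, if $\p\in\mathcal P_M$, then every subnetwork is positive recurrent and its stationary queues are stochastically smaller than those of the full network.

\begin{Lemma}\label{lem_tr}
Let $J$ be nonempty and start the $(I,J)$ network empty. If
\[
a_i\limsup_{t\to\infty}\frac1t\sum_{n<t}\E Z(n)<\frac{\lambda}{M}\qquad\text{for all }i\in J,
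\]
then the subnetwork $I$ is transient.
\end{Lemma}

For $J=I$, this is the transience condition of~\cite{gan}.

\begin{proof}
By~\eqref{succ}, there is a $t$ such that each $i\in J$ has fewer than $t\lambda/M$ expected successes in the first $t$ slots. Cut time into blocks of length $t$. By monotonicity, the number of successes of $i\in J$ in a block is at most the number obtained if the queues in $I\setminus J$ are emptied at the start of that block. These upper bounds are i.i.d.\ over blocks. By the strong law, arrivals minus successes tend to $+\infty$ for each $i\in J$.

Hence there is an integer $N\ge1$ such that, with positive probability, all these differences stay above $-N$ forever. Start the subnetwork $I$ with $N$ packets at each user of $J$ and none elsewhere. On this event, it follows the $(I,J)$ network and no queue of $J$ ever empties. Irreducibility now gives transience.
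\end{proof}

\subsection*{Reference queues}

Fix $K\ge1$ and $z\in(0,1]$. Consider an $(I,J)$ network with any initial state, where $Mp_i\le K$ for all $i\in I$ and $M\ge2K$. Then $a_i\le2K/M$, and $a_i/p_i\to1$ uniformly as $M\to\infty$. We compare the network with queues that are served as though $Z(n)$ were equal to $z$.

Split $I\setminus J$ into at most $4K+1$ groups, each of size at most $M/(2K)$. The numbers $a_iz$ have sum at most one in each group. Given the history $\mathcal F_n$ of all variables up to slot $n$, draw for each group a vector $(\hat D_i(n+1))$ of zeros and ones with at most one nonzero entry, where entry $i$ equals one with probability $a_iz$. Using extra randomness, couple it maximally with the vector $(D_i(n+1))$ of the same group, independently of the arrivals in slot $n+1$. By~\eqref{succ}, when $X_i(n)=1$ we have, in slot $n+1$,
\begin{equation}\label{couple}
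\begin{split}
\Prob(\hat D_i=1,\,D_i=0\mid\mathcal F_n)&=a_i(z-Z(n))^+,\\
\Prob(\hat D_i=0,\,D_i=1\mid\mathcal F_n)&=a_i(Z(n)-z)^+.
\end{split}
\end{equation}
The conditional law of a group's vector does not depend on $\mathcal F_n$. So for each group, these vectors are i.i.d.\ in time and independent of the arrivals. Different groups may be dependent.

The \emph{reference queues at level $z$} are defined for $i\in I\setminus J$ by
\[
\hat Q_i(0)=0,\qquad \hat Q_i(n+1)=(\hat Q_i(n)-\hat D_i(n+1))^++A_i(n+1).
\]
Put $\hat X_i=\ind(\hat Q_i\ge1)$ on $I\setminus J$ and $\hat X_i=1$ on $J$, and let
\[
\hat Z=\prod_{i\in I}(1-p_i)^{\hat X_i},\qquad
H=\sum_{i\in I\setminus J}(Q_i-\hat Q_i)^+,\qquad
H'=\sum_{i\in I\setminus J}(\hat Q_i-Q_i)^+.
\]
Both $H$ and $H'$ change by at most $4K+2$ in one slot.

\begin{Lemma}\label{lem_ref}
(a) For $i\in I\setminus J$ we have $\E\hat X_i(n)\le\lambda/(Ma_iz)$. If $Ma_iz>\lambda$, then $\E\hat X_i(n)$ converges to this bound as $n\to\infty$.

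\noindent(b) For each $\epsilon>0$ there is a $\gamma>0$ such that, for all large $M$ and all $n$,
\[
\Prob\bigl(|\log\hat Z(n)-\E\log\hat Z(n)|>\epsilon\bigr)\le e^{-\gamma M}.
\]

\noindent(c) For all $n$,
\begin{align}
\E(H(n+1)-H(n)\mid\mathcal F_n)&\le-z(\hat Z(n)-Z(n))^++2K(z-Z(n))^+,\label{drift1}\\
\E(H'(n+1)-H'(n)\mid\mathcal F_n)&\le-z(Z(n)-\hat Z(n))^++2K(Z(n)-z)^+.\label{drift2}
\end{align}
\end{Lemma}

\begin{proof}
(a) The chain $\hat Q_i$ is monotone and starts at zero, so it increases stochastically. Thus
\[
0\le\E\hat Q_i(n+1)-\E\hat Q_i(n)=\frac{\lambda}{M}-a_iz\,\E\hat X_i(n).
\]
If $Ma_iz>\lambda$, the chain is positive recurrent by Foster's criterion, and its stationary departure rate equals $\lambda/M$. This gives the limit.

(b) We use the following facts about negative association~\cite{jp,dr}. Variables with values in $\{0,1\}$ and sum at most one are negatively associated. A union of independent negatively associated families is negatively associated. So are nonincreasing functions of disjoint subfamilies of such a family. Finally, Hoeffding's inequality holds for sums of bounded negatively associated variables.

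Now $\hat X_i(n)$ is a nonincreasing function of $(\hat D_i(m),-A_i(m))_{m\le n}$. Hence the variables $b_i\hat X_i(n)\in[0,2K/M]$ of one group are negatively associated. Apply Hoeffding's inequality with deviation $\epsilon/(4K+1)$ to each group, and take a union bound.

(c) In one slot, $Q_i-\hat Q_i$ changes by $\hat X_i\hat D_i-D_i$. Consider its positive part. If $X_i=0$, it stays at zero. If $X_i=1$ and $\hat X_i=0$, its mean change is $-a_iZ\le-a_iz+a_i(z-Z)^+$. If $X_i=\hat X_i=1$, its mean change is at most $a_i(z-Z)^+$ by~\eqref{couple}. So the drift of $H$ is at most
\[
-z\sum_ia_iX_i(1-\hat X_i)+2K(z-Z)^+.
\]
Since $Z,\hat Z\le1$, we have
\[
(\hat Z-Z)^+\le(\log\hat Z-\log Z)^+\le\sum_ia_iX_i(1-\hat X_i),
\]
and~\eqref{drift1} follows.

Similarly, $(\hat Q_i-Q_i)^+$ stays at zero if $\hat X_i=0$. Its mean change is $-a_iz$ if $\hat X_i=1$ and $X_i=0$, and at most $a_i(Z-z)^+$ if $X_i=\hat X_i=1$. Together with $(Z-\hat Z)^+\le\sum_ia_i\hat X_i(1-X_i)$, this gives~\eqref{drift2}.
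\end{proof}

\subsection*{Balance equations}

\begin{Lemma}\label{lem_bal}
Fix $0<w\le K$. Consider positive recurrent subnetworks, in stationarity, with $w\le Mp_i\le K$ for all their users. For fixed $x\ge1$, the following hold as $M\to\infty$, uniformly in $i$.

\noindent(a) If $\E(Z-\lambda/w)^+\to0$, then $\Prob(Q_i\ge x)\ge h_x(w/(Mp_i))-o(1)$.

\noindent(b) If $\E(\lambda/w-Z)^+\to0$, then $\Prob(Q_i\ge x)\le h_x(w/(Mp_i))+o(1)$.

\noindent(c) $(Ma_i/\lambda)\,\E(ZQ_i)\le\E Q_i+\kappa+o(1)$.
\end{Lemma}

\begin{proof}
Let $D_i$ and $A_i$ refer to the next slot. For $y\ge1$, stationarity gives $\Prob(Q_i\ge y)=\Prob(Q_i-D_i+A_i\ge y)$. Subtracting $\Prob(Q_i-D_i\ge y)$ from both sides and using~\eqref{succ}, we get
\[
a_i\E(Z;\,Q_i=y)=\sum_{k\ge1}\Prob(A\ge k)\,\Prob(Q_i-D_i=y-k).
\]
Sum over $y\ge x$ and put $\xi_k^M=M\Prob(A\ge k)/\lambda$. Then
\begin{equation}\label{bal}
\frac{Ma_i}{\lambda}\E(Z;\,Q_i\ge x)=\sum_{k\ge1}\xi^M_k\,\Prob(Q_i-D_i\ge x-k).
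\end{equation}
By dominated convergence $\sum_kk|\xi_k^M-\xi_k|\to0$, and $\Prob(D_i=1)\le K/M$. So the right side of~\eqref{bal} equals $\sum_k\xi_k\Prob(Q_i\ge x-k)+o(1)$. The left side is at most $(Mp_i/w)\Prob(Q_i\ge x)+o(1)$ in case (a), and at least $(Mp_i/w)\Prob(Q_i\ge x)-o(1)$ in case (b). Both claims follow from~\eqref{h_def} by induction on $x$. Summing~\eqref{bal} over $x\ge1$ and using $\sum_k\xi_k^M=1$ gives (c).
\end{proof}

\section{Proof of Theorems~\ref{thm1} and~\ref{thm2}}\label{pf}

\subsection*{Lower bound}

We first bound the idle probability from above.

\begin{Lemma}\label{lem_up}
Fix $K\ge1$ and $w_0>\lambda$. Consider $(I,J)$ networks, started empty, with $Mp_i\le K$ on $I$ and $Mp_i\ge w_0$ on $I\setminus J$. Suppose that $\sum_{i\in J}p_i\to s$ and $\#(I\setminus J)/M\to\theta$ as $M\to\infty$, and that
\begin{equation}\label{cong}
s+\theta w>\log(w/\lambda)\qquad\text{for all }w\in[\lambda,w_0].
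\end{equation}
Put $u_M(z)=\limsup_{t\to\infty}\frac1t\sum_{n<t}\E(Z(n)-z)^+$. Then $u_M(z_*)\to0$ for some constant $z_*<\lambda/w_0$.
\end{Lemma}

\begin{proof}
Choose $\epsilon>0$ so that the two sides of~\eqref{cong} differ by at least $3\epsilon$ on $[\lambda,w_0]$. Fix $z\in[\lambda/w_0,1]$ and take reference queues at level $z$. On $I\setminus J$ we have $Ma_iz>\lambda$, so Lemma~\ref{lem_ref}(a) gives
\[
\lim_{M\to\infty}\lim_{n\to\infty}\E\log\hat Z(n)=-s-\frac{\theta\lambda}{z}\le\log z-3\epsilon.
\]
By Lemma~\ref{lem_ref}(b), for every large $M$ we have $\Prob(\hat Z(n)>ze^{-\epsilon})\le e^{-\gamma M}$ once $n$ is large. Also
\[
(Z-ze^{-\epsilon})^+\le(Z-\hat Z)^++\ind(\hat Z>ze^{-\epsilon}).
\]
Summing~\eqref{drift2} over time and using $H'\ge0=H'(0)$, we obtain
\[
u_M(ze^{-\epsilon})\le\frac{2K}{z}\,u_M(z)+e^{-\gamma M}.
\]
Now $u_M(1)=0$. Apply the last inequality at $z=1,e^{-\epsilon},e^{-2\epsilon},\ldots$ until the level falls below $\lambda/w_0$. The number of steps does not depend on $M$.
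\end{proof}

For the rest of this subsection, let $\p=\p^{(M)}\in\mathcal P_M$, with $M$ running through an infinite set, and order the users so that $p_1\ge\cdots\ge p_M$.

\medskip\noindent\emph{Step 1: Tightness.}
Put $\Pi_k=\prod_{j>k}(1-p_j)$. The subnetwork $\{k,\ldots,M\}$ is positive recurrent, and its largest $a_i$ is $a_k$. Lemma~\ref{lem_tr} with $J=I$ therefore forces
\[
\Pi_k-\Pi_{k-1}=p_k\Pi_k\ge\frac{\lambda}{M}.
\]
Thus $Mp_k\ge\lambda$ and $\Pi_k\ge k\lambda/M$, and so $\sum_{j>k}p_j\le\log(M/(k\lambda))$. Taking $k=\lceil M/K\rceil$ for $K\ge1$, we get
\[
\frac1M\#\{i:Mp_i>K\}\le\frac1M+\frac{1+\log(K/\lambda)}{K}.
\]
Hence the profiles are tight. Pass to any subsequence along which they converge, call the limit $\mu$, and let $c_0\ge\lambda$ be the smallest point of its support.

\medskip\noindent\emph{Step 2: The limit belongs to $\mathcal M$.}
We claim that
\begin{equation}\label{claim}
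\int\min(c,w)\,\mu(dc)\le\log(w/\lambda)\qquad\text{for all }w\ge c_0.
\end{equation}
If not, then by continuity the inequality fails at some $w_1>c_0$. Choose $K>\max(1,w_1)$, not an atom of $\mu$, so large that
\[
\Phi(w)=\int_{[0,K]}\min(c,w)\,\mu(dc)-\log(w/\lambda)
\]
is positive at $w_1$. Since $\Phi$ is continuous and tends to $-\infty$, it attains its maximum over $[w_1,\infty)$ at some $w_2$. Define the right continuous functions
\[
s(u)=\int_{[0,\min(u,K)]}c\,\mu(dc),\qquad \theta(u)=\mu((u,K]).
\]
The right derivative of $\Phi$ at $w_2$ is $\theta(w_2)-1/w_2\le0$. Hence the function
\[
w\mapsto s(w_2)+\theta(w_2)w-\log(w/\lambda)
\]
is nonincreasing on $(0,w_2]$, and is at least $\Phi(w_2)>0$ there. So we can choose $w_0>w_2$, close to $w_2$ and not an atom of $\mu$, such that~\eqref{cong} holds with $s=s(w_0)$ and $\theta=\theta(w_0)$.

Let $I=\{i:Mp_i\le K\}$ and $J=\{i\in I:Mp_i\le w_0\}$. The set $J$ is nonempty for large $M$, because $c_0<\min(w_0,K)$. By Lemma~\ref{lem_up}, for large $M$ and all $i\in J$,
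\[
Ma_i\limsup_{t\to\infty}\frac1t\sum_{n<t}\E Z(n)\le w_0z_*+o(1)<\lambda.
\]
By Lemma~\ref{lem_tr} the subnetwork $I$ is transient, a contradiction. This proves~\eqref{claim}.

At $w=c_0$, \eqref{claim} reads $c_0\le\log(c_0/\lambda)$, so $g\le c_0\le G$. Therefore $\mu\in\mathcal M$, and the first half of Theorem~\ref{thm1} is proved.

\medskip\noindent\emph{Step 3: Queue lengths.}
Fix $w\in(\lambda,g)$. Since $u>\log(u/\lambda)$ on $[\lambda,w]$, we also have $\mu([0,K])\,u>\log(u/\lambda)$ there for all large $K$. Take such a $K>G$ that is not an atom of $\mu$. Apply Lemma~\ref{lem_up} with $I=\{i:w\le Mp_i\le K\}$, $J=\emptyset$ and $w_0=w$. It shows that $\E(Z-\lambda/w)^+\to0$ in the stationary subnetwork $I$. By Lemma~\ref{lem_bal}(a) and monotonicity, the full network satisfies
\begin{equation}\label{tail_low}
\Prob(Q_i\ge x)\ge h_x\left(\frac{w}{Mp_i}\right)-o(1),\qquad\text{uniformly in }i\in I.
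\end{equation}
Average over $i$, and let $M\to\infty$, then $K\to\infty$, then $w\uparrow g$. Since $L=\sum_{x\ge1}F_x$, this and Fatou's lemma give
\begin{equation}\label{low}
\liminf F_x\ge\int h_x(g/c)\,\mu(dc),\qquad
\liminf L\ge\sum_{x\ge1}\int h_x(g/c)\,\mu(dc).
\end{equation}
There are users $i=i(M)$ with $Mp_i\to c_0\le G$. Applying~\eqref{tail_low} and~\eqref{h_sum} to them and letting $w\uparrow g$, we also get
\begin{equation}\label{low_max}
\liminf L_{\max}\ge\kappa\beta_0.
\end{equation}

\medskip\noindent\emph{Step 4: Minimization over $\mathcal M$.}
Put $\psi_\mu(w)=\int(w-c)^+\mu(dc)=w-\int\min(c,w)\,\mu(dc)$. For $w\le G$ we have $\psi_{\mu_*}(w)=0$. For $w\ge G$, using $G=\log(G/\lambda)$,
\[
\psi_{\mu_*}(w)=\int_G^w\left(1-\frac1u\right)du=w-\log\frac{w}{\lambda}.
\]
Thus $\mu_*\in\mathcal M$, and $\psi_\mu\ge\psi_{\mu_*}$ for every $\mu\in\mathcal M$.

For $x\ge1$, the function $f(c)=h_x(g/c)$ is a nonzero combination of powers $c^{-j}$, $j\ge1$, with nonnegative coefficients. So $f''>0$ and $f(c)=\int_0^\infty f''(w)(w-c)^+dw$. Therefore
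\begin{equation}\label{convex}
\int f\,d\mu=\int_0^\infty f''(w)\psi_\mu(w)\,dw\ge\int f\,d\mu_*.
\end{equation}
Equality forces $\psi_\mu=\psi_{\mu_*}$ and hence $\mu=\mu_*$. By~\eqref{h_sum} and partial fractions,
\begin{equation}\label{value}
\sum_{x\ge1}\int h_x(g/c)\,\mu_*(dc)
=\kappa\left(1-\frac1G\right)\frac{g}{G-g}+\kappa\int_G^\infty\frac{g\,dc}{(c-g)c^2}=\kappa\beta_*.
\end{equation}
Every subsequence has a further subsequence along which the profiles converge. So~\eqref{low}--\eqref{value} give the lower bounds in~\eqref{opt}. They also show that $L\to\kappa\beta_*$ is possible only if every limit point equals $\mu_*$. The quantile function of $\mu_*$ is continuous on $(0,1)$, so~\eqref{rank} follows and Theorem~\ref{thm2}(ii) is proved.

\medskip\noindent\emph{Step 5: The restricted classes.}
If the entries of $\p$ are equal, then $\mu=\delta_{c_0}$ has mean at most $G$. Suppose instead that $\lambda/M<v_i$ for all $i$. Then $\lambda<Ma_i\exp(-\sum_jp_j)$. Using users with $Mp_i\to c_0$, we find again that
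\[
\int c\,\mu(dc)\le\liminf\sum_jp_j\le\log(c_0/\lambda)\le G.
\]
The function $h_x(g/c)$ is convex and decreasing in $c$. In both cases, Jensen's inequality gives $\int h_x(g/c)\,\mu(dc)\ge h_x(g/G)$. With~\eqref{low} and~\eqref{h_sum}, this gives the lower bounds in Theorem~\ref{thm2}(iii).

\subsection*{Upper bound}

The next lemma shows that~\eqref{low} is sharp for bounded profiles that satisfy the constraints strictly.

\begin{Lemma}\label{lem_suff}
Fix $c_1>g$ and $K\ge\max(1,c_1)$. Let $\p^{(M)}$ satisfy $c_1\le Mp_i\le K$ for all $i$. Suppose that the profiles converge to $\mu$, where
\begin{equation}\label{strict}
\int\min(c,w)\,\mu(dc)<\log(w/\lambda)\qquad\text{for all }w>g.
\end{equation}
Then $\p^{(M)}\in\mathcal P_M$ for large $M$. For fixed $x\ge1$, and uniformly in $i$,
\begin{equation}\label{up}
\Prob(Q_i\ge x)\le h_x\left(\frac{g}{Mp_i}\right)+o(1),\qquad
\E Q_i\le\frac{\kappa g}{Mp_i-g}+o(1).
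\end{equation}
\end{Lemma}

\begin{proof}
Fix $w\in(g,c_1)$ and put $\bar z=\lambda/w<1$. We show that the mean shortfall of $Z$ below $\bar z$ is exponentially small in $M$, and that the second moment of the backlog is at most polynomial in $M$. Start the full network at an arbitrary state $\q$, and put
\[
\Delta_z(t)=\sum_{n<t}(z-Z(n))^+.
\]

\noindent\emph{Step 1: The idle probability.}
We prove that for $z=\bar z$, all large $M$, all $\q$ and all $t\ge1$,
\begin{equation}\label{delta}
\|\Delta_z(t)\|_4\le C\bigl(|\q|+\sqrt t+te^{-\gamma M}\bigr).
\end{equation}
Since $Z\ge e^{-2K}$, this is trivial at the level $z_0=\min(e^{-2K},\bar z)$. By~\eqref{strict} and compactness, there is an $\epsilon>0$ such that
\[
\int\min(c,\lambda/z)\,\mu(dc)\le-\log z-3\epsilon\qquad\text{for all }z\in[z_0,\bar z].
\]
Suppose that~\eqref{delta} holds at some $z\in[z_0,\bar z]$, and take reference queues at that level. By~\eqref{drift1},
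\[
H(n)+z\sum_{m<n}(\hat Z(m)-Z(m))^+\le|\q|+2K\Delta_z(n)+N(n),
\]
where $N$ is a martingale with $N(0)=0$ and increments bounded by $8K+4$. By the inequalities of Burkholder and Doob, $\|\max_{n\le t}|N(n)|\|_4\le C\sqrt t$. Hence
\begin{equation}\label{h_bound}
\Bigl\|\max_{n\le t}H(n)\Bigr\|_4+\Bigl\|\sum_{n<t}(\hat Z(n)-Z(n))^+\Bigr\|_4\le C\bigl(|\q|+\sqrt t+te^{-\gamma M}\bigr).
\end{equation}
By Lemma~\ref{lem_ref}(a), for large $M$ and all $n$,
\[
-\E\log\hat Z(n)\le\frac1M\sum_i\min(Mb_i,\lambda/z)\le-\log z-2\epsilon.
\]
So $\Prob(\hat Z(n)<ze^{\epsilon})\le e^{-\gamma M}$ by Lemma~\ref{lem_ref}(b). Since
\[
(ze^\epsilon-Z)^+\le(\hat Z-Z)^++e^{\epsilon}\ind(\hat Z<ze^{\epsilon}),
\]
Minkowski's inequality and~\eqref{h_bound} give~\eqref{delta} at the level $ze^\epsilon$, and hence at every lower level. After a number of steps that does not depend on $M$, we reach $\bar z$. The same argument then gives~\eqref{h_bound} for the reference queues at level $\bar z$.

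\medskip\noindent\emph{Step 2: The backlog over a long interval.}
We have $Ma_i\bar z-\lambda\ge\delta$, where $\delta=\lambda(c_1/w-1)>0$. Take reference queues at level $\bar z$, and let $S_i(n)$ be the centred partial sums of the variables $A_i(n)-\hat D_i(n)$, whose mean is negative. By considering the last time at which $\hat Q_i$ was empty, we see that
\[
\hat Q_i(n)\le1+2\max_{m\le n}|S_i(m)|.
\]
By~\eqref{a_cond}, it follows that $\|\max_{n\le t}\hat Q_i(n)\|_4\le C\sqrt t$. Now choose
\[
y=|\q|+M^6,\qquad t=M^4y.
\]
Then $M\sqrt t\le y$, $t\le y^2$ and, for large $M$, $te^{-\gamma M}\le y$. Since $|\Q|\le\sum_i\hat Q_i+H$, we get from~\eqref{delta} and~\eqref{h_bound} that
\begin{equation}\label{sup_bound}
\Bigl\|\max_{n\le t}|\Q(n)|\Bigr\|_4+\|\Delta_{\bar z}(t)\|_4\le Cy.
\end{equation}

The increment $A_i-D_i$ is an integer whose conditional fourth moment is at most $C/M$. So the drift of $Q_i^4$ is at most
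\[
4Q_i^3\left(\frac{\lambda}{M}-a_iZ\right)+\frac CM(Q_i^2+1)
\le-\frac{\delta}{M}Q_i^3+\frac{8K}{M}Q_i^3(\bar z-Z)^++\frac CM.
\]
Sum over $i$ and over $n<t$, and use $M^{-2}|\Q|^3\le\sum_iQ_i^3\le|\Q|^3$. By H\"older's inequality and~\eqref{sup_bound},
\[
\frac{\delta}{M^3}\sum_{n<t}\E|\Q(n)|^3
\le|\q|^4+C\,\E\Bigl(\max_{n\le t}|\Q(n)|^3\,\Delta_{\bar z}(t)\Bigr)+Ct\le Cy^4.
\]
Therefore, for all large $M$ and every $\q$,
\begin{equation}\label{contract}
\frac1t\sum_{n<t}\E|\Q(n)|^3\le\frac{Cy^3}{M}\le\frac{y^3}{16}.
\end{equation}

\noindent\emph{Step 3: Positive recurrence.}
We sample the chain at state dependent times, in the spirit of~\cite{mt}. Let $\tau$ be uniform on $\{1,\ldots,t-1\}$ and independent of the chain. From~\eqref{contract}, Jensen's inequality and $y^3\le4(|\q|^3+M^{18})$, we get
\begin{align}
\E|\Q(\tau)|^3&\le\tfrac12\bigl(|\q|^3+M^{18}\bigr),\label{sk1}\\
\E\sum_{n<\tau}|\Q(n)|^2&\le ty^2\le4M^4\bigl(|\q|^3+M^{18}\bigr).\label{sk2}
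\end{align}
Start at the origin and repeat this sampling from each state reached. We obtain times $0=\tau_0<\tau_1<\cdots$. By~\eqref{sk1} and induction, $\E|\Q(\tau_j)|^3\le M^{18}$ for all $j$. Since $\tau_m\ge m$, \eqref{sk2} gives
\[
\frac1m\sum_{n<m}\E|\Q(n)|^2\le8M^{22}\qquad\text{for all }m\ge1.
\]
An irreducible chain that is not positive recurrent spends a vanishing fraction of its time in each finite set. So $\p^{(M)}\in\mathcal P_M$ and, by Fatou's lemma, $\E|\Q|^2\le8M^{22}$ in stationarity.

\medskip\noindent\emph{Step 4: The stationary queues.}
Dividing~\eqref{delta} by $t$ and letting $t\to\infty$ shows that $\E(\bar z-Z)^+\le Ce^{-\gamma M}$ in stationarity. So Lemma~\ref{lem_bal}(b) applies. Since $(\bar z-Z)^+\le1$, the Cauchy--Schwarz inequality also gives
\[
\E\bigl(|\Q|(\bar z-Z)^+\bigr)\le CM^{11}e^{-\gamma M/2}\to0.
\]
Thus $\E(ZQ_i)\ge\bar z\,\E Q_i-o(1)$. As $\E Q_i$ is finite, Lemma~\ref{lem_bal}(c) yields
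\[
\left(\frac{Mp_i}{w}-1\right)\E Q_i\le\kappa+o(1).
\]
We have proved~\eqref{up} with $w$ in place of $g$. Letting $w\downarrow g$ completes the proof, since $c_1\le Mp_i\le K$.
\end{proof}

We now finish the proofs of the theorems. Let $c$ be a random variable with law $\mu\in\mathcal M$. For $0<\eta<1/G$, put
\[
c_\eta=\eta+(1-\eta)\min(c,1/\eta).
\]
Then $g<\eta+(1-\eta)g\le c_\eta\le1/\eta$. We check that the law of $c_\eta$ satisfies~\eqref{strict}. For $g<w<G$, this follows from $w<\log(w/\lambda)$. For $w\ge G$, write $w=\eta+(1-\eta)w'$, so that $w'\ge G$. By~\eqref{m_def}, the inequality $\log(1/\lambda)>1$ and concavity of the logarithm,
\[
\E\min(c_\eta,w)\le\eta+(1-\eta)\log\frac{w'}{\lambda}
<\eta\log\frac1\lambda+(1-\eta)\log\frac{w'}{\lambda}\le\log\frac{w}{\lambda}.
\]
So Lemma~\ref{lem_suff} applies to vectors for which the numbers $Mp_k$ are equally spaced quantiles of $c_\eta$. Since $c_\eta\to c$ as $\eta\downarrow0$, a diagonal argument proves the second half of Theorem~\ref{thm1}.

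Take $\mu=\mu_*$. For fixed $\eta$, the profiles of~\eqref{zipf} converge to the law of $c_\eta$, and $1<\eta+(1-\eta)G\le Mp_k\le1/\eta$. By Lemma~\ref{lem_suff},
\begin{gather*}
\limsup F_x\le\E\,h_x(g/c_\eta),\qquad
\limsup L\le\E\,\frac{\kappa g}{c_\eta-g},\\
\limsup L_{\max}\le\frac{\kappa g}{\eta+(1-\eta)G-g}.
\end{gather*}
By bounded convergence and~\eqref{value}, the right sides tend to the values in~\eqref{opt} as $\eta\downarrow0$. A diagonal choice of $\eta_M$ handles $L$, $L_{\max}$ and all the $F_x$ at once. This proves Theorem~\ref{thm2}(i).

Finally, let $p_i=c/M$ for all $i$, where $c\in(g,G)$ is a constant. The profile $\delta_c$ satisfies~\eqref{strict}. Also $Mv_i\to ce^{-c}>\lambda$, so for large $M$ these vectors lie in both classes of Theorem~\ref{thm2}(iii). Applying Lemma~\ref{lem_suff} and letting $c\uparrow G$ gives the upper bounds in that statement. \qed

\section{Proof of Corollary~\ref{cor1}}\label{pfcor}

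(i) By~\eqref{value}, $\beta_*=\int g(c-g)^{-1}\mu_*(dc)$. This is smaller than $\beta_0$, because $\mu_*$ is carried by $[G,\infty)$ and is not $\delta_G$. Expanding $we^{-w}$ at $w=1$ shows that $1-g$ and $G-1$ are both asymptotic to $\sqrt{2(1-e\lambda)}$ as $\lambda\uparrow1/e$. The two estimates now follow from~\eqref{beta_def}.

(ii) Here $h_x(\rho)=\rho^x$, and
\[
\int\left(\frac gc\right)^x\mu_*(dc)=\left(1-\frac1G\right)\left(\frac gG\right)^x+\frac{g^x}{(x+1)G^{x+1}}.
\]
By Theorem~\ref{thm2}(iii), the value for a common probability is $(g/G)^x$. Both $g$ and $G$ tend to $1$ as $\lambda\uparrow1/e$.

(iii) The sum $P=\sum_ip_i$ is the mean of the profile, and $\mu_*$ has infinite mean. So $P\to\infty$ and
\[
\sum_iv_i\le\sum_ip_ie^{-(P-p_i)}\le Pe^{1-P}\to0.
\]
Hence the number of users with $v_i\ge\lambda/M$ is $o(M)$.

The conditions of~\cite[Proposition~3.1]{km} imply that, for some ordering of the users,
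\[
\frac{\lambda}{M}\sum_{k=1}^{M-1}\ \prod_{j>k}\frac{1}{1-p_j}<1.
\]
The left side is smallest when the $p_j$ are in decreasing order. For that order, \eqref{rank} and Fatou's lemma give $\liminf\sum_{j>\lceil uM\rceil}p_j\ge\log(1/u)$ for $0<u<1$. By Fatou's lemma again, the left side has lower limit at least $\lambda\int_0^1du/u=\infty$. \qed

\end{document}
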